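\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}

\title{Convex Optimization over Tree Graphs\\ with Polylogarithmic Communication per Edge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper shows that convex optimization over a tree network needs hardly more communication per edge than optimization between two agents. Each of $N$ nodes holds a private convex objective and a private convex constraint set, and neighbors share at most $d$ variables. We give a randomized decentralized protocol that finds an $\varepsilon$-solution with high probability while every edge carries $\mathrm{poly}(d,\log N)\log(1/\varepsilon)$ bits in total. The best earlier bound known to us that is logarithmic in $1/\varepsilon$ comes from interior point message passing and grows like $\sqrt N$. The result needs no smoothness, strong convexity, constraint qualification, or initial guess. It extends to meshed networks of bounded degree and treewidth. The bounds concern communication; the local computations are not polynomial in $d$.
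\end{abstract}

\section{Introduction}

Optimal control over long horizons, scenario-based predictive control, and the operation of radial power grids all lead to optimization problems in which many agents are coupled along a tree by a few variables per edge. Dynamic programming solves such problems in one backward and one forward sweep, but its messages are entire value functions. Jiang, Kouzoupis, Yin, Diehl, and Houska~\cite{Jiang} replace these functions by compact models that are refined over several sweeps. Their protocol needs no coordinator, no clock, and no knowledge of the global topology, and it converges quadratically near a regular minimizer of a smooth problem. For convex problems, two groups of methods give guarantees from an arbitrary starting point.

Methods of the first group use every edge in every iteration. They include ADMM~\cite{Boyd,Nguyen} and dual dynamic programming~\cite{Lan,ZhangSun,Barros}. For general convex data, their known iteration bounds are not logarithmic in $1/\varepsilon$. Interior point methods do achieve such a bound. If the epigraph of each node's cost, as a function of its shared variables, is equipped with the universal barrier, then $O(\sqrt{dN}\log(dN/\varepsilon))$ Newton steps suffice~\cite{NN}. Each step can be computed by a sweep with $O(d^2)$ numbers per edge, as in the work of Khoshfetrat Pakazad, Hansson, and Andersen~\cite{Pakazad}. The resulting load on every edge grows like $\sqrt N$.

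Methods of the second group work on a node only when its model has become inaccurate. Dong, Lee, and Ye~\cite{DLY} solve linear programs of small treewidth in nearly linear time on a single machine. Dong, Jiang, Lee, Padmanabhan, and Ye~\cite{DJLPY} minimize a sum of low-dimensional convex functions with a nearly linear total number of subgradient queries, and Ghadiri et al.~\cite{Ghadiri} turn this into a nearly linear bound on the number of bits written to a shared blackboard. These methods rely on a global view of all current models. If the blackboard is simulated on a path by relaying its contents, the bound for a single edge grows like $N$.

Thus, to our knowledge, all previous bounds that are logarithmic in $1/\varepsilon$ put a load on some edge that is polynomial in the size of the network. Yet an edge has to settle only $d$ numbers, no matter how many nodes lie behind it. This paper asks whether the polynomial growth is necessary, and shows that it is not. On every tree, an $\varepsilon$-solution can be found with probability at least $1-1/N$ while every edge carries
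\begin{equation}\label{eq:main}
O\big(d^5\,\log^4\! N\;\log^2(2d\log N)\;\log(dN/\varepsilon)\big)
\end{equation}
bits. Two nodes already need $\Omega(d\log(1/\varepsilon))$ bits~\cite{TL}, so~\eqref{eq:main} is optimal up to a factor $\mathrm{poly}(d,\log N)$.

Our nodes do not approximate value functions. Instead, they maintain rough forecasts of the shared part of a solution. A node stays silent as long as some probability measure on its own feasible set is compatible with its forecasts. We prove that if all nodes are silent, these rough agreements can be converted into a solution of arbitrarily high precision. Otherwise, some node can revise one forecast with a short message, and a potential function limits the number of revisions of each individual forecast. Several ingredients are borrowed. The idea of bounding a conversation by the progress of forecasts comes from Aaronson's work on agreement~\cite{Aaronson} and from scoring rules~\cite{GR}. We compare measures through their lift zonoids~\cite{KM}, and we revise forecasts by multiplicative weights~\cite{AHK} and by the determinant-doubling step for barycentric spanners~\cite{AK}. The doubling of weights on busy links is in the spirit of Clarkson's algorithm~\cite{Clarkson}.

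Section~\ref{sec:problem} reduces the problem to a feasibility problem on a hierarchy of logarithmic depth. Section~\ref{sec:models} constructs the forecasts, which we call link models, and establishes their two key properties. Section~\ref{sec:method} presents the protocol and the main result, Theorem~\ref{thm:main}. Section~\ref{sec:apps} applies it to radial and meshed networks.

\subsection*{Notation and Preliminaries}

We write $s_+=\max\{s,0\}$ and denote the unit vectors by $e_s$. Logarithms are natural unless a base is shown, and all constants hidden in $O(\cdot)$ are absolute. Throughout, a \emph{measure} is a finitely supported probability measure. We use two standard facts.

\begin{lemma}\label{lem:minimax}
Let $P_1,\dots,P_M$ be real functions on a set $K$ and let $\kappa>0$. If for every measure $\mu$ on $K$ there is an index $q$ with $\E_\mu P_q\le-\kappa$, then there is a probability vector $\pi$ such that $\sum_q\pi_qP_q\le-\kappa$ everywhere on $K$.
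\end{lemma}

\begin{proof}
If $K$ is empty, any $\pi$ will do. Otherwise, the convex hull of the vectors $(P_q(z))_q$, $z\in K$, does not meet the open convex set $\{y : y_q>-\kappa\text{ for all }q\}$. A separating hyperplane has a nonnegative normal, which we scale to obtain $\pi$.
\end{proof}

\begin{lemma}[Ville's inequality~\cite{Ville}]\label{lem:ville}
A nonnegative supermartingale with initial value $\Phi_0$ ever reaches a level $y>0$ with probability at most $\Phi_0/y$.
\end{lemma}

\section{Convex optimization over tree graphs}\label{sec:problem}

This section states the problem and rearranges it on a shallow hierarchy. Trees are our main interest, but the construction works for every connected graph $(\mathcal N,\mathcal E)$ with $\mathcal N=\{1,\dots,N\}$ and $N\ge2$.

\subsection{Structured optimization problems}

We consider the problem of~\cite{Jiang} with additional local constraints,
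\begin{equation}\label{eq:opt}
V^*=\min_{x}\ \sum_{i\in\mathcal N}F_i(x_i)\quad\text{s.t.}\quad
\begin{cases}
x_i\in X_i & \text{for all } i\in\mathcal N,\\
S_{i,j}x_i=S_{j,i}x_j & \text{for all }\{i,j\}\in\mathcal E.
\end{cases}
\end{equation}

\begin{assumption}\label{ass}
The sets $X_i$ and the functions $F_i:X_i\to\R$ are convex, and~\eqref{eq:opt} has a minimizer $x^*$. Every matrix $S_{i,j}$ has at most $d$ rows. For all $x_i\in X_i$ we have $|F_i(x_i)|\le1$ and $\|S_{i,j}x_i\|_\infty\le1$.
\end{assumption}

Other bounds on the data can be absorbed into $\varepsilon$ by scaling, so they enter our results only logarithmically. The dimensions of the vectors $x_i$ and the degrees of the nodes are arbitrary.

\begin{definition}
Points $x_i\in X_i$ form an \emph{$\varepsilon$-solution} if $\sum_iF_i(x_i)\le V^*+\varepsilon$ and $\|S_{i,j}x_i-S_{j,i}x_j\|_\infty\le\varepsilon$ for all $\{i,j\}\in\mathcal E$.
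\end{definition}

Node $i$ knows $F_i$, $X_i$, its matrices $S_{i,j}$, the bound $d$, and two tolerances $\varepsilon,\beta\in(0,\frac12]$. It has private randomness and has to output $x_i$. Neighbors exchange bit strings, which arrive after arbitrary finite delays, and one arbitrary node starts the protocol. The \emph{load} of an edge is the total number of bits that cross it. As usual in communication complexity, local computation is free; see Section~\ref{sec:runtime}.

\subsection{Pivot hierarchies}

Choose a node of the graph, call it the \emph{pivot}, remove it, and proceed recursively in each remaining connected component. Every node $i$ becomes the pivot of exactly one connected set $C_i$. Its \emph{children} are the pivots of the components of $C_i\setminus\{i\}$. We give the first pivot an auxiliary parent $0$, which it simulates itself. The resulting rooted tree is a \emph{pivot hierarchy}.

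We reserve the word \emph{edge} for the network and the word \emph{link} for the hierarchy. Link $j$ joins node $j$ to its parent, so there are $N$ links. The link at node $0$ is the \emph{top link}. Messages on any other link $j$ travel along a fixed \emph{route}, which is a path from the parent to $j$ whose remaining nodes lie in $C_j$. Let $\partial C_j$ be the set of edges with exactly one end in $C_j$. The \emph{width} of the hierarchy is $b=\max_j|\partial C_j|$. Its \emph{depth} $H$ is the largest number of links between node $0$ and another node, so that $2\le H\le N$.

The next proposition collects standard properties of this construction; compare~\cite{Bodlaender}.

\begin{proposition}\label{prop:hier}
Pivot hierarchies have the following properties.
\begin{enumerate}
\item Every edge lies on at most $H$ routes.
\item For every edge $e$, one end is an ancestor of the other, and $e\in\partial C_j$ holds exactly for the links $j$ on the hierarchy path between the two ends.
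\item Every tree has a pivot hierarchy with $b\le3$ and $H\le2\log_2N+2$. The nodes can construct it with load $O(\log^2N)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Sets $C_j$ of equal depth are disjoint, and no edge joins two of them. Since every edge on the route of link $j$ has an end in $C_j$, an edge lies on at most one route per depth.

For the second statement, take the smallest set $C_i$ that contains both ends of $e$. Its pivot $i$ must be one of them, say $e=\{i,v\}$. Every set $C_j$ that contains $i$ also contains $v$. Hence $e\in\partial C_j$ if and only if $C_j$ contains $v$ but not $i$, which is the claim.

Now let the graph be a tree. If a component $C$ has $|\partial C|\le2$, choose a centroid as its pivot. The new components then have at most $|C|/2$ nodes and at most three boundary edges. If $|\partial C|=3$, choose the node that lies on all three paths between the inner ends of the boundary edges. Each new component inherits at most one of these edges, so it has at most two boundary edges. Thus $b\le3$, and the size is halved at least every second level. On each level, a constant number of sweeps inside every component, counting nodes and boundary edges, locates the pivot, fixes its route, and tells it where the boundary edges lie. This takes $O(\log N)$ bits per edge and level. A last sweep distributes $N$, $H$, and $b$.
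\end{proof}

\subsection{Reduction to a feasibility problem}

Fix a pivot hierarchy and set
\[
n=bd+2,\qquad \delta=\frac{\varepsilon}{4N^3},\qquad \mathcal Z=\{1\}\times[-2,2]^{n-1}.
\]
Link $j$ carries a vector
\[
z_j=\big(1,\ t_j,\ (p_{j,e})_{e\in\partial C_j},\ \dots\big)\in\mathcal Z ,
\]
where the dots are dummy coordinates that fill the dimension up to $n$. Here $p_{j,e}$ is a copy of the shared variable of edge $e$, and $t_j$ represents the cost of $C_j$ divided by $N$.

Consider the links at a node $i\in\mathcal N$, that is, link $i$ and the links of its children. By Proposition~\ref{prop:hier}, an edge incident with $i$ has exactly one copy on these links. Any other edge has two copies or none. Let $K_i$ be the set of all tuples of vectors in $\mathcal Z$, one for each link at $i$, for which there is an $x_i\in X_i$ such that
\begin{enumerate}
\item[(K1)] the copy of each edge $\{i,v\}$ is within $\delta$ of $S_{i,v}x_i$ in the maximum norm;
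\item[(K2)] the two copies of any other edge are within $\delta$ of each other;
\item[(K3)] $t_i\ge F_i(x_i)/N+\sum_{j\text{ child of }i}t_j-N\delta$.
\end{enumerate}
The set $K_i$ is convex and known to node $i$. Node $0$ keeps a threshold $\tau$ and uses the set $K_0=\{z\in\mathcal Z: t<\tau\}$ on the top link. We abbreviate $\tau^*=V^*/N+\delta$.

\begin{lemma}\label{lem:reduction}
Let Assumption~\ref{ass} hold.
\begin{enumerate}
\item There are $n$ assignments $z^1,\dots,z^n$ of vectors to all links that satisfy $K_i$ for every $i\in\mathcal N$, satisfy $K_0$ whenever $\tau>\tau^*$, and have $\det[z_j^1,\dots,z_j^n]=\delta^{n-1}$ on every link $j$.
\item Suppose that every node $i\in\mathcal N$ holds a tuple in $K_i$, that node $0$ holds a vector with $t\le\tau^*$, and that the vectors held at the two ends of each link differ by at most $2\delta$ in the maximum norm. Then the associated points $x_i$ form an $\varepsilon$-solution.
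\end{enumerate}
\end{lemma}

\begin{proof}
Let $z^1$ consist of the shared variables of $x^*$, the values $t_j=\frac1N\sum_{i\in C_j}F_i(x_i^*)$, and zero dummy coordinates. For $s=2,\dots,n$, put $z_j^s=z_j^1+\delta e_s$ on every link. The tolerances in (K1)--(K3) absorb these shifts, and $t\le\tau^*$ holds on the top link. Subtracting the first column from the others gives the determinant.

For the second statement, follow the copies of an edge along the hierarchy path between its ends. This shows that its residual is at most $(3H+1)\delta\le\varepsilon$. Summing (K3) over all nodes gives
\[
\frac1N\sum_iF_i(x_i)\le\tau^*+2N\delta+N^2\delta=\frac{V^*}N+(N+1)^2\delta ,
\]
and $N(N+1)^2\delta\le\varepsilon$.
\end{proof}

\section{Link models}\label{sec:models}

A natural plan is to let each link maintain a shrinking set that contains the solution. The following example, which is not used in the proofs, explains why we proceed differently.

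\begin{example}
Let the nodes share a budget, $x_i\ge0$ and $\sum_ix_i\le1$. Each $x_i$ can take any value in $[0,1]$, so no feasibility cut shrinks this interval. Still, at every feasible point half of the variables are at most $2/N$. A coarse description of $[0,1]$ cannot distinguish these values from infeasible ones. A model must therefore be allowed to zoom in on a region that may not contain the minimizer. We will charge for such a mistake by a penalty that grows only linearly with the distance. In this example, magnifying all variables by the factor $N$ incurs a total penalty of $\sum_iNx_i\le N$, which is constant per node.
\end{example}

\subsection{Construction of link models}

We fix the constants and grids
\[
\eta=\frac1{768\,nH},\qquad k=\frac{2n}\eta,\qquad
\Gamma=\Big\{-1,-1+\tfrac1k,\dots,1\Big\}^n,\qquad
U=\{u\in\Gamma:\|u\|_1\le1\},
\]
and put $\lambda=\log|U|$. Then $1\le\lambda=O(n\log(nH))$.

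\begin{definition}
A \emph{link model} is a pair $\sigma=(A,\nu)$, where $A\in\R^{n\times n}$ is invertible and $\nu$ is a strictly positive probability vector on $U$. For $z\in\mathcal Z$, let $r(z)=\|Az\|_1>0$, and let $u(z)\in U$ be obtained from $Az/r(z)$ by rounding each coordinate toward zero. The \emph{initial model} consists of $A=I$ and the uniform distribution.
\end{definition}

The matrix $A$ chooses coordinates, and $\nu$ forecasts the direction of the link vector in these coordinates. We omit the argument $z$ of $r$ and $u$. The rounding error satisfies
\begin{equation}\label{eq:round}
\|Az-ru\|_1\le nr/k=\eta r/2 .
\end{equation}
For $a\in\Gamma$, we write $\bar\nu(a)=\sum_{u'\in U}\nu(u')(a^\top u')_+\in[0,1]$.

\begin{definition}\label{def:fit}
Let $\mu$ be a measure on $\mathcal Z$ and put $m_\mu=\E_\mu r$. We say that $\mu$ \emph{fits} $\sigma$ if
\begin{enumerate}
\item[(F1)] $m_\mu\le4n$;
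\item[(F2)] $\E_\mu\big[r\,|a^\top u|\big]\ge\frac18$ for all $a\in\Gamma$ with $\|a\|_\infty=1$;
\item[(F3)] $\big|\E_\mu\big[r\,(a^\top u)_+\big]-m_\mu\bar\nu(a)\big|\le2\eta\, m_\mu$ for all $a\in\Gamma$.
\end{enumerate}
Given a model on every link, a node $i\in\mathcal N\cup\{0\}$ is \emph{settled} if there is a measure $\mu_i$ on $K_i$ whose marginal on each link at $i$ fits the model of that link. We call $\mu_i$ a \emph{witness}.
\end{definition}

Witnesses are private and are never communicated.

\subsection{A conservation law}

Two measures that fit the same model need not have the same mean. The next lemma shows that every weighted mean of one is exactly a weighted mean of the other, with only slightly less uniform weights. Since the loss is additive, the lemma can be applied $H$ times in a row. For a fixed model and $\rho\ge0$, define
\[
h_\mu(\theta)=\frac{\E_\mu(\theta^\top z)_+}{m_\mu},\qquad
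Z_\rho(\mu)=\Big\{\frac{\E_\mu[\varphi(z)\, z]}{m_\mu}\ :\ |\varphi-1|\le\rho\Big\},
\]
where $\varphi$ ranges over real functions on the support of $\mu$.

\begin{lemma}\label{lem:conserve}
If $\mu$ and $\mu'$ fit the same model, then for every $\theta\ne0$ we have $h_{\mu'}(\theta)+h_{\mu'}(-\theta)>0$ and
\begin{equation}\label{eq:agree}
|h_\mu(\theta)-h_{\mu'}(\theta)|\le\frac{h_{\mu'}(\theta)+h_{\mu'}(-\theta)}{2H}.
\end{equation}
Moreover, $Z_\rho(\mu)\subseteq Z_{\rho+1/H}(\mu')$ for all $\rho\in[0,1]$.
\end{lemma}

\begin{proof}
By homogeneity we may assume $\theta=A^\top v$ with $\|v\|_\infty=1$. Rounding $v$ toward zero gives $a\in\Gamma$ with $\|a\|_\infty=1$ and $\|v-a\|_\infty\le1/k$. By~\eqref{eq:round},
\begin{equation}\label{eq:test}
|\theta^\top z-r\,a^\top u|\le r/k+\eta r/2\le\eta r\qquad\text{for all }z\in\mathcal Z.
\end{equation}
Together with (F3), this puts both $h_\mu(\theta)$ and $h_{\mu'}(\theta)$ within $3\eta$ of $\bar\nu(a)$. They therefore differ by at most $6\eta=1/(128nH)$. On the other hand, \eqref{eq:test}, (F1), and (F2) give
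\[
h_{\mu'}(\theta)+h_{\mu'}(-\theta)=\frac{\E_{\mu'}|\theta^\top z|}{m_{\mu'}}\ge\frac1{32n}-\eta\ge\frac1{64n}.
\]
This proves~\eqref{eq:agree}.

The set $Z_\rho(\mu)$ is compact and convex, and its support function is
\[
\theta\mapsto(1+\rho)h_\mu(\theta)-(1-\rho)h_\mu(-\theta).
\]
Applying~\eqref{eq:agree} to $\theta$ and to $-\theta$ bounds this function by
\[
(1+\rho)h_{\mu'}(\theta)-(1-\rho)h_{\mu'}(-\theta)+\frac{h_{\mu'}(\theta)+h_{\mu'}(-\theta)}H ,
\]
which is the support function of $Z_{\rho+1/H}(\mu')$.
\end{proof}

\begin{lemma}[Forward sweep]\label{lem:forward}
Suppose that all nodes are settled, with witnesses $\mu_i$. Using one message of $O(n\log(1/\delta))$ bits per link, every node $i\in\mathcal N$ can find a tuple in $K_i$ such that the vectors at the two ends of each link differ by at most $2\delta$, where node $0$ holds the vector $\E_{\mu_0}z$.
\end{lemma}

\begin{proof}
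We show by induction that a node $i$ at depth $s$ can choose a function $\varphi_i$ on the support of $\mu_i$ with
\begin{equation}\label{eq:phi}
|\varphi_i-1|\le s/H\qquad\text{and}\qquad\E_{\mu_i}\varphi_i>0
\end{equation}
such that the vectors $\E_{\mu_i}[\varphi_iz_j]/\E_{\mu_i}\varphi_i$, taken over the links $j$ at $i$, are as required. Since $s\le H$, we have $\varphi_i\ge0$. The resulting tuple is thus a convex combination of points of $K_i$ and lies in $K_i$.

Node $0$ takes $\varphi_0=1$. Let $j$ be a child of $i$, and let $y$ be the vector that node $i$ holds for link $j$. Let $\mu$ and $\mu'$ be the marginals of $\mu_i$ and $\mu_j$ on this link. Replacing $\varphi_i$ by its conditional expectation given $z_j$ shows that a positive multiple of $y$ lies in $Z_{s/H}(\mu)$. By Lemma~\ref{lem:conserve}, it also lies in $Z_{(s+1)/H}(\mu')$. Because $y$ and all points of $\mathcal Z$ have first coordinate $1$, it follows that
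\[
y=\E_{\mu_j}[\varphi z_j]/\E_{\mu_j}\varphi
\]
for some $\varphi$ that satisfies~\eqref{eq:phi} at node $j$ and depth $s+1$.

Node $i$ sends a rounded vector $\tilde y$ with $\|\tilde y-y\|_\infty\le\delta$. Node $j$ chooses any $\varphi_j$ that satisfies~\eqref{eq:phi} at depth $s+1$ and yields a vector within $\delta$ of $\tilde y$. The function $\varphi$ shows that such a choice exists.
\end{proof}

\subsection{Model updates}

We measure how poorly a model $\sigma=(A,\nu)$ predicts a vector $z\in\mathcal Z$ by the \emph{score}
\[
\Psi_\sigma(z)=r\,\Big(1+\frac1{64n\lambda}\log\frac1{\nu(u)}\Big)-\log|\det A| .
\]
The factor in parentheses is always at least $1$, and it equals $1+1/(64n)$ if $\nu$ is uniform.

A model can be changed by three kinds of \emph{moves}. With each move we associate a function $P$ on $\mathcal Z$, in which $r$, $u$, and $\nu$ refer to the model before the move.
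\begin{enumerate}
\item \emph{Shrink.} Replace $A$ by $A/2$ and make $\nu$ uniform. Put
\[
P=n-r/3 .
\]
\item \emph{Stretch} along $a\in\Gamma$ with $\|a\|_\infty=1$. For the first index $s$ with $|a_s|=1$, replace row $s$ of $A$ by $2a^\top A$, and make $\nu$ uniform. Put
\[
P=r\Big(3|a^\top u|+\frac1{32n}\Big)-\log2 .
\]
\item \emph{Tilt} along $a\in\Gamma$ with a given sign. Let $g(u')=\pm\big((a^\top u')_+-\bar\nu(a)\big)$, keep $A$, and replace $\nu$ by $(1+\eta g)\nu$. Put
\[
P=\frac{r\,(\eta^2-\eta g(u))}{64n\lambda}.
\]
\end{enumerate}
Each move yields a link model: a stretch doubles $|\det A|$, and $g$ has values in $[-1,1]$ and mean zero under $\nu$. There are finitely many moves, and each is specified by $O(n\log(nH))$ bits, independently of $\varepsilon$. Let
\[
\kappa=\frac{\eta^2}{512\lambda}.
\]

\begin{lemma}\label{lem:moves}
The moves have the following properties.
\begin{enumerate}
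\item If a move turns $\sigma$ into $\sigma'$, then $\Psi_{\sigma'}-\Psi_\sigma\le P$ on $\mathcal Z$.
\item If a measure $\mu$ does not fit $\sigma$, then some move has $\E_\mu P\le-\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
A shrink changes the score by at most $\frac r2(1+\frac1{64n})-r+n\log2\le n-r/3$. After a stretch, \eqref{eq:round} shows that the new length is at most $r+2|a^\top Az|\le r(1+2|a^\top u|+\eta)$. The score therefore changes by at most
\[
r\Big[\Big(1+\frac1{64n}\Big)\big(1+2|a^\top u|+\eta\big)-1\Big]-\log2\le P,
\]
where we used $2\eta\le1/(64n)$. A tilt changes the score by $-r\log(1+\eta g(u))/(64n\lambda)$. This is at most $P$, since $\log(1+y)\ge y-y^2$ for $|y|\le\frac12$.

For the second statement, we distinguish three cases.

\smallskip\noindent
\textbf{Case 1:} (F1) fails. Then the shrink has $\E_\mu P<-n/3\le-\kappa$.

\smallskip\noindent
\textbf{Case 2:} (F1) holds, but (F2) fails for some $a$. Then the stretch along $a$ has $\E_\mu P<\frac38+\frac18-\log2\le-\kappa$.

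\smallskip\noindent
\textbf{Case 3:} (F2) holds, but (F3) fails for some $a$. Summing (F2) over the unit vectors gives $m_\mu\ge\E_\mu[r\|u\|_1]\ge n/8$. One of the two tilts along $a$ satisfies $\E_\mu[rg(u)]>2\eta m_\mu$. For this tilt, $\E_\mu P<-m_\mu\eta^2/(64n\lambda)\le-\kappa$.
\end{proof}

Let $q$ range over all moves on all links at a node $i$, and let $\ell(q)$ be the link on which $q$ acts. If $i$ is not settled, then every measure on $K_i$ has a marginal that does not fit. Lemmas~\ref{lem:moves} and~\ref{lem:minimax} now give the following statement.

\begin{corollary}\label{cor:mix}
If node $i$ is not settled, there is a probability vector $\pi$ on its moves such that
\begin{equation}\label{eq:mix}
\sum_q\pi_qP_q(z_{\ell(q)})\le-\kappa\qquad\text{for all tuples }z\in K_i .
\end{equation}
\end{corollary}

The vector $\pi$ depends only on $K_i$ and the models at node $i$. Thus an unsettled node can lower the expected score of every solution at once, without knowing any of them.

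\section{Event-driven method}\label{sec:method}

Corollary~\ref{cor:mix} suffices to bound the total number of moves, but these moves could concentrate on a few links. To prevent this, each link $\ell$ has a weight $w_\ell$ that doubles after every $T$ moves, and heavy links are chosen less often. The parameters are
\[
B=3n+n\log(n/\delta),\qquad T=\lceil3B/\kappa\rceil,\qquad J=\lceil\log_2(2N/\beta)\rceil .
\]
Algorithm~\ref{alg} states the protocol. Both ends of a link store its model, weight, and counter. They keep these copies consistent by replaying each other's moves, including any resets, so that matrices and probability vectors are never transmitted.

\begin{algorithm}[ht]
\caption{Event-driven method}\label{alg}
\smallskip
\textbf{Initialization:} Give every link $\ell$ the initial model, the weight $w_\ell=1$, and the counter $c_\ell=0$. Mark all links. Set $\tau=3$.

\smallskip
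\textbf{Procedure} \textsc{Visit}$(i)$\textbf{:}
\begin{enumerate}
\item While node $i$ is not settled:
\begin{enumerate}
\item Find $\pi$ satisfying~\eqref{eq:mix}. Draw a move $q$ with probability proportional to $\pi_q/w_{\ell(q)}$.
\item Apply $q$ to the link $\ell=\ell(q)$ and increase $c_\ell$ by one. If $\ell$ leads to a child, mark it.
\item If $c_\ell=T$, reset $\ell$ to the initial model, set $c_\ell=0$, and double $w_\ell$.
\item If $w_\ell=2^J$, broadcast \textsc{Stop}.
\end{enumerate}
\item If the link to some child $j$ is marked, unmark it, send $j$ the new moves on this link, and call \textsc{Visit}$(j)$. When the call returns, replay the moves that $j$ reports and go to Step~1.
\item Otherwise return, reporting the new moves on the parent link if $i\ne0$.
\end{enumerate}

\textbf{Node $0$ repeats:} Run \textsc{Visit}$(0)$. Broadcast \textsc{Save}, upon which every node stores its current witness and acknowledges. Set $\tau\leftarrow\E_{\mu_0}t$.

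\smallskip
\textbf{On} \textsc{Stop}\textbf{:} Abandon all calls. Run the forward sweep of Lemma~\ref{lem:forward} with the witnesses saved last, and output the associated points $x_i$. If nothing was saved, report failure.
\smallskip
\end{algorithm}

\subsection{Termination}

\begin{lemma}\label{lem:term}
Whenever \textsc{Save} is broadcast, all nodes are settled. Algorithm~\ref{alg} always stops, after at most $TJ$ moves and $O(TJ)$ messages on each link.
\end{lemma}

\begin{proof}
Only one node is active at a time. The changes on a link are delivered whenever control crosses it, so the active node knows the current state of all its links. We claim that when \textsc{Visit}$(i)$ returns, node $i$ and all its descendants are settled. Node $i$ is settled by Step~1. No child link is marked, so every child has been visited, and no link at this child or below it has changed since its last visit returned. The claim follows by induction.

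By Steps~1(c) and~1(d), a link sees at most $TJ$ moves. Each call across a link, except the first, follows a new move on it. Hence there are at most $TJ+1$ such calls.

It remains to bound the number of \textsc{Save} broadcasts. Let $\mu_0$ be the witness just saved and $\tau=\E_{\mu_0}t$. Define $\theta\neq0$ by $\theta^\top z=t-\tau$ on $\mathcal Z$. Then $h_{\mu_0}(\theta)=h_{\mu_0}(-\theta)$, and this number is positive by Lemma~\ref{lem:conserve}. Every measure $\mu$ on the new set $K_0$ has $h_\mu(\theta)=0$. If such a measure fitted the top model, then~\eqref{eq:agree} with $\mu'=\mu_0$ would give $h_{\mu_0}(\theta)\le h_{\mu_0}(\theta)/H$, contradicting $H\ge2$. Thus every \textsc{Save} is followed by a move on the top link, and there are at most $TJ$ of them.
\end{proof}

\subsection{Convergence and communication}

The stopping rule enforces the communication budget. The next lemma shows that the budget is unlikely to run out before the problem is solved.

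\begin{lemma}\label{lem:potential}
With probability at least $1-\beta$, we have $\tau\le\tau^*$ when Algorithm~\ref{alg} stops.
\end{lemma}

\begin{proof}
Take the assignments $z^1,\dots,z^n$ from Lemma~\ref{lem:reduction}. For a link $\ell$ with model $\sigma=(A,\nu)$, let
\[
D_\ell=\frac1n\sum_{s=1}^n\Psi_\sigma(z^s_\ell)+n\log\frac n\delta .
\]
The initial model has $r\le2n$ on $\mathcal Z$, and hence $D_\ell\le B$. For an arbitrary model, let $\bar r$ be the average of the lengths $\|Az_\ell^s\|_1$. Hadamard's inequality and the inequality of arithmetic and geometric means give $|\det A|\,\delta^{n-1}\le\bar r^{\,n}$. Therefore
\[
D_\ell\ge\bar r-\log|\det A|+n\log\frac n\delta\ge\bar r-n\log\frac{\bar r}n\ge0 .
\]
Consider the potential
\[
\Phi=\sum_\ell w_\ell\,(D_\ell+B+\kappa c_\ell).
\]
Initially $\Phi\le2NB$, and at all times $\Phi\ge B\max_\ell w_\ell$.

We claim that no pass through Steps~1(a)--(c) increases $\Phi$ in conditional expectation as long as $\tau>\tau^*$. Let node $i$ make the move, and put $W=\sum_q\pi_q/w_{\ell(q)}$. By Lemma~\ref{lem:moves}, the expected change in Step~1(b) is at most
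\[
\sum_q\frac{\pi_q}{Ww_{\ell(q)}}\;w_{\ell(q)}\Big(\frac1n\sum_{s=1}^nP_q(z^s_{\ell(q)})+\kappa\Big)
=\frac1{nW}\sum_{s=1}^n\Big(\sum_q\pi_qP_q(z^s_{\ell(q)})+\kappa\Big).
\]
Every $z^s$ satisfies $K_i$, including the case $i=0$. So the right side is nonpositive by~\eqref{eq:mix}. Now suppose that Step~1(c) resets a link of weight $w$. Its term in $\Phi$ is at least $w(B+\kappa T)\ge4wB$ before the reset and at most $2w\cdot2B$ afterwards. This proves the claim.

Freeze $\Phi$ as soon as $\tau\le\tau^*$ or the algorithm stops. The resulting process is a nonnegative supermartingale. The threshold $\tau$ only decreases, because $\mu_0$ is supported on $K_0$. Hence, if the algorithm stops with $\tau>\tau^*$, this supermartingale has reached $2^JB\ge2NB/\beta$. By Lemma~\ref{lem:ville}, this has probability at most $\beta$.
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold on a connected network with a given pivot hierarchy of depth $H$ and width $b$, and let $n=bd+2$. Algorithm~\ref{alg} outputs an $\varepsilon$-solution with probability at least $1-\beta$. In every run, the load of every edge is
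\[
O\big(n^5H^3\,\log^2(nH)\;\log(N/\beta)\;\log(nN/\varepsilon)\big).
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:potential}, the final threshold satisfies $\tau\le\tau^*<3$ with probability at least $1-\beta$. In this event at least one \textsc{Save} has occurred, and the last saved witness of node $0$ has $\E_{\mu_0}t=\tau$. All nodes were settled at that time by Lemma~\ref{lem:term}. Lemma~\ref{lem:forward} and the second statement of Lemma~\ref{lem:reduction} show that the output is an $\varepsilon$-solution.

To bound the load, note that $B=O(n\log(nN/\varepsilon))$ and $1/\kappa=O(n^3H^2\log(nH))$. Thus
\[
TJ=O\big(n^4H^2\log(nH)\,\log(N/\beta)\,\log(nN/\varepsilon)\big).
\]
Each move is transmitted at most once and takes $O(n\log(nH))$ bits. Each of the $O(TJ)$ messages on a link needs a header of $O(\log H)$ bits, which gives its type, its direction, and the depth of the link. The depth identifies the route on every edge. The forward sweep adds $O(n\log(1/\delta))$ bits. So a link carries $O(TJ\,n\log(nH))$ bits, and an edge serves at most $H$ links by Proposition~\ref{prop:hier}.
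\end{proof}

\begin{remark}
Convexity enters the proof of Theorem~\ref{thm:main} only in the forward sweep, but it cannot be dropped. Let two nodes hold arbitrary subsets of a grid of spacing $2\varepsilon$ in $[-1,1]$, coupled by $x_1=x_2$. An $\varepsilon$-solution is then a common element. By the set disjointness bound~\cite{KS}, finding one takes $\Omega(1/\varepsilon)$ bits.
\end{remark}

\subsection{Run-time considerations}\label{sec:runtime}

Algorithm~\ref{alg} uses no clock, and its guarantees do not depend on the delays. If a message needs unit time per edge, the run-time is at most the number of transmissions. On a tree this is $N\,\mathrm{poly}(d,\log N)\log(1/\varepsilon)$ for $\beta=1/N$. On a path, as in optimal control, the whole computation therefore takes as long as $\mathrm{poly}(d,\log N)\log(1/\varepsilon)$ sweeps, whereas the interior point bound on the run-time grows like $N^{3/2}$. On shallow trees, interior point sweeps have the better run-time bound, because they work in parallel.

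A node with $\Delta$ neighbors tests $O(\Delta TJ)$ times whether it is settled. This test is a convex problem. To see this, partition $\mathcal Z$, for each link, according to $u(z)$ and the sign pattern of $Az$. The cells are convex, and on each cell $u$ is constant and $r$ is linear. All atoms of a witness in one product of cells can thus be merged into their barycenter. Conditions (F1)--(F3) are then linear in the variables ``mass times barycenter'', which range over convex cones. The expectations of the functions $P_q$ are linear in the same variables. On a tree, the resulting problem has $(2d\log N)^{O(d\Delta)}$ blocks of variables. This number is independent of $\varepsilon$ and polylogarithmic in $N$ for fixed $d$ and $\Delta$. It is exponential in $d\Delta$, however, and we do not claim that the method is practical in its present form.

\section{Application to radial and meshed networks}\label{sec:apps}

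\subsection{Radial networks}

Combining Theorem~\ref{thm:main} with the third statement of Proposition~\ref{prop:hier} gives the following result. The choice $\beta=1/N$ yields~\eqref{eq:main}.

\begin{corollary}\label{cor:tree}
Let Assumption~\ref{ass} hold on a tree. Without prior knowledge of the topology, the nodes can find an $\varepsilon$-solution with probability at least $1-\beta$ while every edge carries
\[
O\big(d^5\log^3\!N\;\log^2(2d\log N)\;\log(N/\beta)\;\log(dN/\varepsilon)\big)
\]
bits.
\end{corollary}

The factor $\log(1/\varepsilon)$ is necessary on every edge of every tree, by the packing argument of~\cite{TL}. Let one end of the edge hold a single point of $[-1,1]^d$, let the other end hold the whole cube, and require the two variables to be equal. The second node must learn the point to accuracy $\varepsilon$, which takes $\Omega(d\log(1/\varepsilon))$ bits for small $\varepsilon$.

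\subsection{Meshed networks}

A network with cycles can be treated in the same way if it has small separators.

\begin{corollary}\label{cor:mesh}
Let Assumption~\ref{ass} hold on a connected network of known topology with treewidth $\omega$ and maximum degree $\Delta$. The nodes can find an $\varepsilon$-solution with probability at least $1-\beta$ while every edge carries
\[
\mathrm{poly}(d,\Delta,\omega,\log N)\,\log(1/\beta)\,\log(1/\varepsilon)
\]
bits.
\end{corollary}

\begin{proof}
Every graph of treewidth at most $\omega$ has a set of at most $\omega+1$ nodes whose removal leaves components of at most half its size~\cite{RS}. Use the nodes of such a set as pivots, one after another, and proceed recursively in each component that contains none of them. This gives $H\le(\omega+1)(\log_2N+1)$. Every edge in $\partial C_j$ ends at an ancestor of $j$, so $b\le\Delta H$. Theorem~\ref{thm:main} now applies.
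\end{proof}

For example, in the conic relaxation of the branch flow model of a power grid~\cite{FL}, adjacent buses share a constant number of variables. Suppose that the costs are convex and that costs and variables are bounded by a polynomial in $N$. Then the relaxation can be solved with $\mathrm{polylog}(N)\log(1/\varepsilon)$ bits per line on every radial grid, and on every meshed grid of bounded degree and treewidth, regardless of its conditioning.

\section{Conclusions}

For convex problems on trees, the size of the network affects the necessary communication per edge by at most a polylogarithmic factor. The proof rests on two facts. Rough agreement between private measures can be turned into a precise solution with only an additive loss per level (Lemmas~\ref{lem:conserve} and~\ref{lem:forward}). Every disagreement allows a short message that improves the expected score of all solutions (Corollary~\ref{cor:mix}). We have not optimized the exponents in Theorem~\ref{thm:main}. It remains open whether a comparable load can be achieved with local computations that are polynomial in $d$, and whether it can be combined with the parallel run-time of interior point methods on shallow trees.

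\begin{thebibliography}{99}\small

\bibitem{Jiang} Y.~Jiang, D.~Kouzoupis, H.~Yin, M.~Diehl, B.~Houska. Decentralized optimization over tree graphs. arXiv:1910.09206, 2019.

\bibitem{Boyd} S.~Boyd, N.~Parikh, E.~Chu, B.~Peleato, J.~Eckstein. Distributed optimization and statistical learning via the alternating direction method of multipliers. \emph{Found. Trends Mach. Learn.} 3, 2011.

\bibitem{Nguyen} B.~Nguyen, S.~Wei, T.~X.~Nghiem. Communication-efficient ADMM over hierarchical networks. arXiv:2609.09361, 2026.

\bibitem{Lan} G.~Lan. Complexity of stochastic dual dynamic programming. \emph{Math. Program.} 191, 2022.

\bibitem{ZhangSun} S.~Zhang, X.~A.~Sun. On distributionally robust multistage convex optimization: new algorithms and complexity analysis. arXiv:2010.06759, 2020.

\bibitem{Barros} P.~Barros, V.~Guigues, J.~Liang, R.~Monteiro. Dimension-free complexity guarantees for dual dynamic programming. arXiv:2606.10203, 2026.

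\bibitem{NN} Y.~Nesterov, A.~Nemirovskii. \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.

\bibitem{Pakazad} S.~Khoshfetrat Pakazad, A.~Hansson, M.~S.~Andersen. Distributed primal-dual interior-point methods for solving loosely coupled problems using message passing. arXiv:1502.06384, 2015.

\bibitem{DLY} S.~Dong, Y.~T.~Lee, G.~Ye. A nearly-linear time algorithm for linear programs with small treewidth: a multiscale representation of robust central path. \emph{STOC}, 2021.

\bibitem{DJLPY} S.~Dong, H.~Jiang, Y.~T.~Lee, S.~Padmanabhan, G.~Ye. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. arXiv:2208.03811, 2022.

\bibitem{Ghadiri} M.~Ghadiri, Y.~T.~Lee, S.~Padmanabhan, W.~Swartworth, D.~P.~Woodruff, G.~Ye. Improving the bit complexity of communication for distributed convex optimization. \emph{STOC}, 2024; arXiv:2403.19146.

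\bibitem{TL} J.~N.~Tsitsiklis, Z.-Q.~Luo. Communication complexity of convex optimization. \emph{J. Complexity} 3, 1987.

\bibitem{Aaronson} S.~Aaronson. The complexity of agreement. \emph{STOC}, 2005.

\bibitem{GR} T.~Gneiting, A.~E.~Raftery. Strictly proper scoring rules, prediction, and estimation. \emph{J. Amer. Statist. Assoc.} 102, 2007.

\bibitem{KM} G.~Koshevoy, K.~Mosler. Lift zonoids, random convex hulls and the variability of random vectors. \emph{Bernoulli} 4, 1998.

\bibitem{AHK} S.~Arora, E.~Hazan, S.~Kale. The multiplicative weights update method: a meta-algorithm and applications. \emph{Theory Comput.} 8, 2012.

\bibitem{AK} B.~Awerbuch, R.~Kleinberg. Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. \emph{STOC}, 2004.

\bibitem{Clarkson} K.~L.~Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{J. ACM} 42, 1995.

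\bibitem{Ville} J.~Ville. \emph{\'Etude critique de la notion de collectif}. Gauthier-Villars, 1939.

\bibitem{Bodlaender} H.~L.~Bodlaender. NC-algorithms for graphs with small treewidth. \emph{Graph-Theoretic Concepts in Computer Science}, 1988.

\bibitem{KS} B.~Kalyanasundaram, G.~Schnitger. The probabilistic communication complexity of set intersection. \emph{SIAM J. Discrete Math.} 5, 1992.

\bibitem{RS} N.~Robertson, P.~D.~Seymour. Graph minors. II. Algorithmic aspects of tree-width. \emph{J. Algorithms} 7, 1986.

\bibitem{FL} M.~Farivar, S.~H.~Low. Branch flow model: relaxations and convexification, Part~I. \emph{IEEE Trans. Power Syst.} 28, 2013.

\end{thebibliography}
\end{document}
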